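# A randomized accelerated method for smooth convex problems with biased gradient estimates of adjustable relative accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract** We minimize a smooth convex function whose gradient can be estimated with any relative root-mean-square error $\delta$, at an effort polynomial in $1/\delta$. The estimates are generated independently, but they may be biased. For unconstrained strongly convex problems with condition number $\kappa$, we construct a randomized method that reduces the expected optimality gap by a factor $\epsilon$. For large $\kappa$ and small $\epsilon$, its expected number of estimates is within any prescribed factor greater than one of $\frac12\sqrt\kappa\ln(1/\epsilon)$, the number of exact gradients that the best deterministic method needs. The average effort per estimate is bounded independently of $\kappa$, $\epsilon$ and the dimension. Up to constant factors, accelerated effort bounds also hold without strong convexity, and under convex constraints if errors are measured relative to the gradient mapping.

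**Keywords** Convex optimization · Stochastic optimization · Inexact gradients · Multilevel Monte Carlo

## 1 Introduction

The subject of this paper is the problem

$$\min\ f(z)\quad\text{subject to}\quad z\in X, \tag{1}$$

where $X\subseteq\mathbb R^n$ is closed and convex, and accurate gradients of $f$ are expensive. We assume that the minimum $\mathcal F$ is attained. Until Sect. 4 we take $X=\mathbb R^n$.

Such problems arise in probabilistic programming, where gradients come from simulation or numerical integration. In that context Fábián et al. (2019) studied steepest descent with exact line search along independent estimates $G$ of the gradient $g$. They assumed $\alpha I\preceq\nabla^2f\preceq\omega I$ and

$$\mathrm E\,G=g,\qquad \mathrm E\|G-g\|^2\le\sigma^2\|g\|^2. \tag{2}$$

By their Theorem 10, each step multiplies the expected gap by at most $1-1/((1+\sigma^2)\kappa)$, where $\kappa=\omega/\alpha$. Momentum improves this factor to $1-1/((1+\sigma^2)\sqrt\kappa)$; see Vaswani et al. (2019), Gupta et al. (2024) and Yu et al. (2026). These results depend on unbiasedness. With exact gradients, the method of Van Scoy et al. (2018) has the asymptotic factor $(1-1/\sqrt\kappa)^2$. Drori and Taylor (2022) showed that no deterministic first-order method has a better dimension-free factor.

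The guarantees for biased estimates are weaker. With a fixed relative error $\delta\le1/3$, the best bound we know is of order $\sqrt\kappa+\delta^2\kappa$ estimates, times a logarithmic factor (Vasin et al. 2026; Tyurin et al. 2026). If an estimate costs $\delta^{-q}$, the best choice of $\delta$ gives an effort of order $\kappa^{\min\{1,\,1/2+q/4\}}$. Vasin and Gasnikov (2026) proved that linear-span methods lose the order $\sqrt\kappa$ when $\delta\ln\kappa\to\infty$. In that class, therefore, no fixed tolerance combines acceleration with a bounded effort per estimate.

Varying the tolerance has been studied for absolute errors by Van Dessel and Glineur (2023) and Paing and Jacot (2026). Multilevel Monte Carlo removes the bias of a single gradient estimate at bounded expected cost if $q<2$. For $q\ge2$ that cost is unbounded; see Proposition 3 of the latter paper.

We show that for every $q$, a bounded average effort suffices to approach the exact-gradient rate, including its leading constant. We work under the following assumptions.

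**Assumption 1** The function $f:\mathbb R^n\to\mathbb R$ is convex, and its gradient is Lipschitz continuous with a known constant $\omega$.

**Assumption 2** There are $w>0$ and a known $q>0$ with the following property. For any point $z$ and tolerance $\delta\in(0,1]$, an effort of at most $w\delta^{-q}$ yields a vector $G$ with

$$\mathrm E\|G-\nabla f(z)\|^2\le\delta^2\|\nabla f(z)\|^2. \tag{3}$$

Conditionally on the past, the distribution of $G$ is a measurable function of $(z,\delta)$ alone.

Nothing is required of $\mathrm E\,G$, so deterministic quadrature errors are admitted. Under (2), averaging gives Assumption 2 with $q=2$ and $w=1+\sigma^2$.

In Sect. 2 we estimate gradients of Moreau envelopes of $f$. In Sect. 3 these estimates serve as rare random corrections in an accelerated method, which uses neither function values nor line searches. The main result is Theorem 7. For strongly convex $f$, any small $\theta>0$ and all sufficiently large $\kappa$, it bounds the expected number of estimates and the expected effort by

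$$\Big(\frac12+5\theta\Big)\sqrt\kappa\,\ln\frac6{\theta^2\epsilon}\qquad\text{and}\qquad C(q,\theta)\,w\sqrt\kappa\,\ln\frac1\epsilon ,$$

respectively. Section 4 extends the effort bound to constraints and to quadratic growth, and treats merely convex functions. Section 5 applies it to sampling, where we also prove a matching lower bound for linear-span methods.

## 2 Estimating gradients of Moreau envelopes

In Sects. 2 and 3, Assumptions 1 and 2 hold, and $f$ is scaled so that $\omega=1$. The letter $C$ denotes constants depending only on $q$. For a random vector $W$ we write $|W|=(\mathrm E\|W\|^2)^{1/2}$. Our procedures consist of finitely many Lipschitz maps, coin tosses and estimates (3), so all second moments below are finite.

### 2.1 Conjugates and envelopes

We use standard properties of conjugates and Moreau envelopes; see Beck (2017). For a convex function $h$, let

$$\Gamma^h_y(v)=h(y)+h^\star(v)-\langle v,y\rangle\ \ge0 .$$

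This is convex in $v$, and $h(s)\ge h(y)-\Gamma^h_y(v)+\langle v,s-y\rangle$ for all $s$. If $\nabla h$ is 1-Lipschitz, then $h^\star$ is 1-strongly convex, so $\Gamma^h_y(v)\ge\frac12\|v-\nabla h(y)\|^2$.

Let $f_0=f$, and for $i\ge1$ let

$$f_i(y)=\min_s\Big\{f(s)+\frac{\|s-y\|^2}{2(2^i-1)}\Big\},\qquad\text{so that}\qquad f_i^\star=f^\star+\frac{2^i-1}2\|\cdot\|^2 .$$

The gradient of $f_i$ is $2^{-i}$-Lipschitz. For $j<i$, the function $f_i$ is the Moreau envelope of $f_j$ with parameter $2^i-2^j$. The corresponding minimizer $s$ satisfies

$$s=y-(2^i-2^j)\nabla f_i(y),\qquad\nabla f_j(s)=\nabla f_i(y). \tag{4}$$

### 2.2 A regularized subproblem

We need a version of the constant-momentum method of Nesterov (2004) that distinguishes two errors. A vector $V$ is an approximate subgradient, and only an estimate $G$ of $V$ is observed.

**Proposition 3** *Let $h$ be convex with a 1-Lipschitz gradient. Let $0<\mu\le1$, and let $x^\star$ minimize $\Phi=h+\frac\mu2\|\cdot\|^2$. Suppose that at any point $y$ we can generate a vector $G$, jointly distributed with some $V$, such that*

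$$\mathrm E\big[\Gamma^h_y(V)+\mu^{-1/2}\|G-V\|^2\big]\le\chi\|\nabla h(y)\|^2,\qquad\text{where }\chi\le\tfrac1{108}. \tag{5}$$

*Then $M$ such vectors suffice to compute a point $z$ with*

$$\mathrm E\|z-x^\star\|^2\le\big(3\mu^{-1}e^{-M\sqrt\mu/6}+54\chi\sqrt\mu\big)\|x^\star\|^2 .$$

*Proof* Put $\tau=\sqrt\mu/3$ and start from $x=z=0$. One step generates $G$ at $y=(x+\tau z)/(1+\tau)$, and sets

$$D=G+\mu y,\qquad\bar z=(1-\tau)z+\tau y,\qquad x^+=y-\tfrac14D,\qquad z^+=\bar z-\tfrac\tau\mu D .$$

Write $e=G-V$, $\Gamma=\Gamma^h_y(V)$, $g=\nabla\Phi(y)$ and $P=\Phi(x)-\Phi(x^\star)+\frac\mu2\|z-x^\star\|^2$. For every $s$,

$$\Phi(y)\le\Phi(s)+\Gamma+\langle D-e,y-s\rangle-\tfrac\mu2\|y-s\|^2 .$$

We take $s=x$ with weight $1-\tau$ and $s=x^\star$ with weight $\tau$, noting that $(1-\tau)(y-x)+\tau(y-x^\star)=\tau(\bar z-x^\star)$. To the result we add

$$\begin{aligned}\tfrac\mu2\|z^+-x^\star\|^2&\le(1-\tau)\tfrac\mu2\|z-x^\star\|^2+\tfrac{\tau\mu}2\|y-x^\star\|^2-\tau\langle D,\bar z-x^\star\rangle+\tfrac1{18}\|D\|^2,\\ \Phi(x^+)&\le\Phi(y)-\tfrac14\langle g,D\rangle+\tfrac1{16}\|D\|^2 .\end{aligned}$$

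This gives

$$P^+\le(1-\tau)P+\Gamma-\tau\langle e,\bar z-x^\star\rangle+\tfrac18\|D-g\|^2-\tfrac18\|g\|^2 .$$

Every $s$ between $x$ and $z$ satisfies $\mu\|s-x^\star\|^2\le2P$. Hence $-\tau\langle e,\bar z-x^\star\rangle\le\frac\tau4P+\frac{2\tau}\mu\|e\|^2$. Moreover $\|D-g\|^2\le2\|e\|^2+4\Gamma$. By (5), conditionally on the past,

$$\mathrm E\,P^+\le(1-\tfrac34\tau)P+\tfrac32\chi\|\nabla h(y)\|^2-\tfrac18\|g\|^2 .$$

From $\nabla h(y)=g-\mu(y-x^\star)-\mu x^\star$ we get $\|\nabla h(y)\|^2\le3\|g\|^2+6\mu P+3\mu^2\|x^\star\|^2$. As $\frac92\chi\le\frac18$ and $9\chi\mu\le\frac\tau4$,

$$\mathrm E\,P^+\le(1-\tfrac\tau2)P+\tfrac92\chi\mu^2\|x^\star\|^2 .$$

Initially $P\le\frac32\|x^\star\|^2$. We iterate and use $\|z-x^\star\|^2\le2P/\mu$. □

### 2.3 A recursive estimation procedure

Let

$$\beta=\frac1{2q+8},\qquad0<\eta\le\frac\beta{1600},\qquad\eta_i=\eta\,2^{-\beta i}.$$

Then $\sum_{i\ge1}\eta_i\le2\eta/\beta\le1/800$. The value of $\eta$ will be fixed in Sect. 3.3.

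**Proposition 4** *For every $i\ge1$ there is a procedure $\mathcal M_i$ such that*

$$|\mathcal M_i(y)-\nabla f_i(y)|\le\eta_i\|\nabla f_i(y)\|\qquad(y\in\mathbb R^n).$$

*It uses at most $C2^{i/2}\eta_i^{-1/16}$ gradient estimates, and its effort is at most $w\eta^{-2-q}$ times this bound.*

*Proof* We use induction on $i$. Put

$$r_i=\log_2(1/\eta_i),\qquad j=\max\{0,\ i-\lceil4r_i\rceil-1\},\qquad\mu=1/(2^{i-j}-1).$$

Then

$$\eta_i^4/4\le\mu\le1,\qquad\text{and}\qquad\mu\le\eta_i^4\ \text{ if }j>0. \tag{6}$$

*An approximate subgradient of $f_j$.* Given a point $y_j$, let $v=\nabla f_j(y_j)$. For $k=j,\dots,1$ compute

$$H_k=\mathcal M_k(y_k),\qquad y_{k-1}=y_k-2^{k-1}H_k .$$

Let $V=\nabla f(y_0)$, and let $G$ be an estimate of $V$ with tolerance $\eta_i/50$.

Write $v_k=\nabla f_k(y_k)$. By (4), $v_k=\nabla f_{k-1}(y_k-2^{k-1}v_k)$. The Lipschitz property of $\nabla f_{k-1}$ then gives

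$$|v_{k-1}-v_k|\le|H_k-v_k|\le\eta_k|v_k| .$$

Since $\sum\eta_k\le1/800$, it follows that

$$|v_k|\le2\|v\|,\qquad|H_k-V|\le\|v\|/200,\qquad|G-V|\le\eta_i\|v\|/25 .$$

If $j=0$, then $\Gamma^{f_j}_{y_j}(V)=0$. Otherwise let $\lambda=2^j-1=\sum_{k=1}^j2^{k-1}$. We have $f_j(y_j)\le f(y_0)+\|y_j-y_0\|^2/(2\lambda)$ and $f^\star(V)=\langle V,y_0\rangle-f(y_0)$. Therefore

$$\mathrm E\,\Gamma^{f_j}_{y_j}(V)\le\frac{|y_j-y_0-\lambda V|^2}{2\lambda}=\frac1{2\lambda}\Big|\sum_{k=1}^j2^{k-1}(H_k-V)\Big|^2\le\frac{2^j}{216}\|v\|^2 .$$

*Construction of $\mathcal M_i(y)$.* We apply Proposition 3 to $h(s)=2^jf_j(y+s)$, using the pairs $(2^jG,2^jV)$. Condition (5) holds with

$$\chi=\frac{\mathbf 1_{j>0}}{216}+\frac{\eta_i^2}{625\sqrt\mu}.$$

By (6), $\chi\le1/108$ and $54\chi\sqrt\mu\le\eta_i^2/2$. Hence $M=\lceil6\mu^{-1/2}\ln(24\eta_i^{-6})\rceil$ steps give $|z-x^\star|\le\eta_i\|x^\star\|$. By (4), $x^\star=-(2^i-2^j)\nabla f_i(y)$, so we return $-z/(2^i-2^j)$.

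*Cost.* Let $2^{i/2}c_i$ be the larger of two quantities: the number of estimates used by $\mathcal M_i$, and its worst-case effort divided by $w\eta^{-2-q}$. We have

$$M\le Cr_i\min\{2^{(i-j)/2},\ \eta_i^{-2}\}.$$

The $M$ direct estimates contribute at most $Cr_i$ to $c_i$, because $(\eta/\eta_i)^{2+q}\le2^{i/2}$. The recursive calls contribute at most $M2^{-i/2}\sum_{k=1}^j2^{k/2}c_k$. Thus

$$c_i\le Cr_i\max\{1,c_1,\dots,c_j\}.$$

For $1\le k\le j$ we have $1\le r_k\le(1-4\beta)r_i$. The recursion therefore has depth at most $1+(\ln r_i)/(4\beta)$, and

$$c_i\le(Cr_i)^{1+(\ln r_i)/(4\beta)}.$$

The right-hand side is at most $2^{r_i/16}=\eta_i^{-1/16}$ times a constant depending only on $q$. □

The factor $\eta_i^{-1/16}$ grows with $i$, so this bound alone does not give the accelerated order. In the next section the procedures $\mathcal M_i$ are called so rarely that the factor does no harm.

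## 3 Acceleration with biased estimates

Fix $0<\theta\le1/100$ and put $t=1-\theta$. Define $\varphi$ by $\varphi^\star=f^\star-\frac t2\|\cdot\|^2$. As $\varphi^\star$ is $\theta$-strongly convex, $\varphi$ is convex with a $(1/\theta)$-Lipschitz gradient. The function $f$ is the Moreau envelope of $\varphi$ with parameter $t$, so the two have the same minimum and minimizers. We use $\varphi$ only in the analysis, and we abbreviate $\Gamma_x=\Gamma^\varphi_x$.

For $g=\nabla f(y)$ we have $\nabla\varphi(y-tg)=g$ and $\varphi(y-tg)=f(y)-\frac t2\|g\|^2$. The quadratic upper bound at $y-tg$ gives, for any vector $G$,

$$\varphi(y-tG)\le f(y)-\frac t2\|G\|^2+\frac t{2\theta}\|G-g\|^2. \tag{7}$$

We take $G=0$ and use $\|g\|^2\le2(f(y)-\mathcal F)$. Together with $f\le\varphi$, this yields

$$f-\mathcal F\le\varphi-\mathcal F\le(f-\mathcal F)/\theta. \tag{8}$$

### 3.1 Blocks of gradient steps

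Let $\bar\gamma=\beta\theta/8$ and $\eta\le\bar\gamma/200$. Fix an integer $K\ge0$. For $0\le l\le K$ define

$$\gamma_l=\bar\gamma\,2^{-\beta\min\{l,K-l\}},\qquad\pi_l=200\,\eta_{2l}.$$

Further, let $a_0=1-3\theta$ and $a_l=(1-2\gamma_l)a_{l-1}$. Since $\sum_l\gamma_l\le4\bar\gamma/\beta=\theta/2$, we have

$$1-4\theta\le a_l\le1,\qquad\gamma_K=\bar\gamma,\qquad\gamma_l\le\tfrac43\gamma_{l-1},\qquad100\,\eta_{2l-2}\le\pi_l\le\gamma_l. \tag{9}$$

A *block of level $l$* performs $N=2^l$ gradient steps. Its input is a point $x$ and a drift vector $u$. It defines a new point $x^+$ and three vectors:

- $Y$, an exact aggregate slope, which is never computed;
- $R$, an accurate estimate of $Y$, which is rarely computed;
- $S$, a cheap substitute for $R$, which is always computed.

At level $0$, we generate an estimate $G$ at $y=x+u$ with tolerance $\eta$, and set

$$x^+=y-tG,\qquad Y=\nabla f(y),\qquad R=S=G .$$

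At level $l\ge1$, write $\gamma=\gamma_l$, $\pi=\pi_l$ and $b=(1-\gamma)a_{l-1}$. Let $i$ be the least integer for which $\Lambda:=\gamma(2^i-\theta)/(2N^2)$ is at least $12/\pi$. Then

$$12/\pi\le\Lambda\le36/\pi,\qquad N^2\le2^i\le72N^2/(\gamma\pi). \tag{10}$$

The block consists of four steps, each with fresh randomness.

1. Run a block of level $l-1$ with input $\big(x,\ u/(1-\gamma/2)\big)$. Denote the results by $x_1,Y_1,R_1,S_1$.
2. Run a block of level $l-1$ with input $\big(x_1,\ u-2bS_1-\frac\gamma N(x_1-x)\big)$. Denote the results by $x_2,Y_2,R_2,S_2$. Set $x^+=x_2$, and let $\bar Y=Y_1+Y_2$, $\bar R=R_1+R_2$, $\bar S=S_1+S_2$.
3. With $y=x+\frac N\gamma(u+2\Lambda\bar R)$, define $Y=N\nabla f_i(y)$ and $R=N\mathcal M_i(y)$.
4. Toss a coin $\xi\in\{0,1\}$ with $\mathrm P(\xi=1)=\pi$, and set $S=\bar S+\frac\xi\pi(R-\bar R)$.

In the analysis, every $R$ is defined whether or not it is computed.

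### 3.2 A descent inequality

For a block of level $l$, put

$$Q=\|S\|^2+\|S-R\|^2,\qquad Z=\frac{x^+-x}N-u,\qquad\Psi(W)=\gamma_l\,\Gamma_x(W/N)-\langle W,u\rangle .$$

**Proposition 5** *For every input, a block of level $l$ satisfies*

$$\mathrm E(S-R)=0,\qquad|R-Y|\le\eta_{2l}|Y|,\qquad|Y|^2\le4\,\mathrm EQ, \tag{11}$$

$$\mathrm E\Big[\varphi(x^+)-\varphi(x)+\Psi(Y)+a_lQ+\frac{\gamma_l}{24}\|Z\|^2\Big]\le0. \tag{12}$$

*Proof* The first relation in (11) follows by induction from

$$S-R=\bar S-\bar R+(\xi/\pi-1)(R-\bar R). \tag{13}$$

The second follows from (3) at level $0$, and otherwise from Proposition 4, as $i\ge2l$. The third follows from the second and from $|R|^2\le2\,\mathrm EQ$.

We prove (12) by induction. At level $0$, Fenchel's equality gives

$$f(y)=\varphi(x)-\Gamma_x(Y)+\langle Y,u\rangle-\tfrac t2\|Y\|^2 .$$

We substitute this in (7), and use $\eta\le\theta$ and $\|Y\|^2\ge(1-2\theta)|G|^2$:

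$$\mathrm E\big[\varphi(x^+)-\varphi(x)+\Gamma_x(Y)-\langle Y,u\rangle\big]\le-\tfrac{1-\theta}2|G|^2-\tfrac{1-2\theta}2\|Y\|^2\le-(1-\tfrac52\theta)|G|^2 .$$

Here $Q=\|G\|^2$, $Z=-tG$ and $\gamma_0\le\theta$, so (12) holds.

Now let $l\ge1$. Write $\delta=\eta_{2l-2}$ and $A=\mathrm EQ_1+\mathrm EQ_2$, where the indices refer to the two sub-blocks. Statements on the second sub-block are applied conditionally on the first. By (11),

$$\mathrm E\langle S_1,R_2-Y_2\rangle\le\delta A,\qquad|\bar Y-\bar R|^2\le8\delta^2A,\qquad|\bar R|^2\le4A. \tag{14}$$

*Joining the sub-blocks.* Put $\vartheta=1-\gamma/2$ and $v_k=2Y_k/N$. We add $\vartheta$ times (12) for the first sub-block to (12) for the second. The function values and the drift terms sum to

$$\varphi(x^+)-\varphi(x)-\langle\bar Y,u\rangle+2b\langle S_1,Y_2\rangle+\tfrac\gamma2\big[\varphi(x)-\varphi(x_1)+\langle v_2,x_1-x\rangle\big].$$

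The bracket equals $\Gamma_x(v_2)-\Gamma_{x_1}(v_2)$. The terms $\Gamma_x(v_1)$ and $\Gamma_{x_1}(v_2)$ of the two inequalities have coefficients at least $\gamma/2$, by (9). Together with the bracket term, they give at least

$$\tfrac\gamma2\big(\Gamma_x(v_1)+\Gamma_x(v_2)\big)\ge\gamma\,\Gamma_x(\bar Y/N).$$

The coefficients of $Q_1$ and $Q_2$ are at least $\vartheta a_{l-1}\ge b+\gamma/4$. Finally, substituting the two drifts shows that $Z=\frac12(\vartheta Z_1+Z_2)-bS_1$. By (9), this implies

$$\frac\gamma{24}\|Z\|^2\le\frac{\gamma_{l-1}}{24}\big(\vartheta\|Z_1\|^2+\|Z_2\|^2\big)+\frac\gamma8\|S_1\|^2 .$$

With $U=\varphi(x^+)-\varphi(x)+\frac\gamma{24}\|Z\|^2$, we have obtained

$$\mathrm E\big[U+\Psi(\bar Y)\big]+(b+\tfrac\gamma8)A+2b\,\mathrm E\langle S_1,Y_2\rangle\le0 .$$

Let $\bar Q=\|\bar S\|^2+\|\bar S-\bar R\|^2$. As $S_2-R_2$ has conditional mean zero, $\mathrm E\bar Q=A+2\,\mathrm E\langle S_1,R_2\rangle$. By (14),

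$$\mathrm E\big[U+\Psi(\bar Y)+b\bar Q\big]\le(2\delta-\tfrac\gamma8)A. \tag{15}$$

*Replacing $\bar Y$ by $Y$.* We have $f_i^\star=\varphi^\star+\frac{2^i-\theta}2\|\cdot\|^2$. Hence, up to a term independent of $v$,

$$\Psi(Nv)+\Lambda\|Nv-\bar R\|^2=\gamma\big(f_i^\star(v)-\langle v,y\rangle\big).$$

The minimizer is $v=\nabla f_i(y)=Y/N$. Comparing it with $\bar Y/N$, and using (10) and (14), we get

$$\mathrm E\,\Psi(Y)+\frac{12}\pi|Y-\bar R|^2\le\mathrm E\,\Psi(\bar Y)+\frac{288\,\delta^2}\pi A. \tag{16}$$

*The variance of the coin.* The coin is independent of $\bar S$, $\bar R$ and $R$. Hence

$$|S|^2\le(1+\pi)|\bar S|^2+\frac2\pi|R-\bar R|^2,\qquad|S-R|^2\le|\bar S-\bar R|^2+\frac1\pi|R-\bar R|^2,$$

the latter by (13). Further, $|R-\bar R|\le(1+\delta)|Y-\bar R|+\delta|\bar R|$, so that $|R-\bar R|^2\le4|Y-\bar R|^2+8\delta^2A$. Since $a_l(1+\pi)\le b$ and $a_l\le1$,

$$a_l\,\mathrm EQ\le b\,\mathrm E\bar Q+\frac{12}\pi|Y-\bar R|^2+\frac{24\,\delta^2}\pi A. \tag{17}$$

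Adding (15), (16) and (17) bounds the left-hand side of (12) by

$$\big(2\delta+312\,\delta^2/\pi-\gamma/8\big)A .$$

This is nonpositive, because $100\,\delta\le\pi\le\gamma$. □

### 3.3 The effort of a block

**Observation 6** *The parameter $\eta$ can be chosen, depending only on $q$ and $\theta$, so that the following holds for every $K$. Computing $x^+$ and $S$ for a block of level $K$ takes at most $(1+\theta)2^K$ estimates and an effort of at most $2w\eta^{-2-q}2^K$, both in expectation.*

*Proof* The level-0 blocks use $2^K$ estimates, each of effort at most $w\eta^{-q}$.

Step 3 of a block of level $l\ge1$ must be executed only if its own coin, or the coin of a block containing it, shows $1$. This has probability at most $\sum_{k\ge l}\pi_k\le C\pi_l$. By the last sentence of Assumption 2, omitting the other executions does not change the distribution of the output.

By (9) and (10),

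$$\eta_i=\eta_{2l}(N^2/2^i)^\beta\ge\frac{\pi_l}{200}\Big(\frac{\pi_l^2}{72}\Big)^\beta\ge\frac{\pi_l^2}{400}.$$

By Proposition 4, one execution thus uses at most $C2^l\gamma_l^{-1/2}\pi_l^{-5/8}$ estimates. There are $2^{K-l}$ blocks of level $l$, and $\gamma_l\ge\bar\gamma2^{-\beta l}$. The expected number of additional estimates is therefore at most

$$C2^K\sum_{l=1}^K\gamma_l^{-1/2}\pi_l^{3/8}\le C2^K\,\bar\gamma^{-1/2}\eta^{3/8}\sum_{l\ge1}2^{-\beta l/4}.$$

We choose $\eta\le\bar\gamma/200$ so small that this is at most $\theta2^K$. By Proposition 4, the corresponding effort is at most $w\eta^{-2-q}\theta2^K$. □

From now on $\eta$ has this value.

### 3.4 Convergence

**Theorem 7** *Let $X=\mathbb R^n$, and let Assumptions 1 and 2 hold. Let $f$ be strongly convex with a known modulus $\alpha$, and put $\kappa=\omega/\alpha$. For every $\theta\in(0,1/100]$ there are constants $\kappa_0$ and $C_0$, depending only on $q$ and $\theta$, with the following property. If $\kappa\ge\kappa_0$ and $0<\epsilon\le1/2$, then a randomized method started from any $z^0$ finds a point $\widehat z$ with*

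$$\mathrm E f(\widehat z)-\mathcal F\le\epsilon\,\big(f(z^0)-\mathcal F\big). \tag{18}$$

*Its expected number of gradient estimates is at most*

$$\Big(\frac12+5\theta\Big)\sqrt\kappa\,\ln\frac6{\theta^2\epsilon},$$

*and its expected effort is at most $C_0\,w\sqrt\kappa\ln(1/\epsilon)$.*

*Proof* With $\omega=1$ we have $\alpha=1/\kappa$. Put

$$\nu=(1-\theta)\alpha,\qquad N=2^K,\qquad\tau=2(1-5\theta)N\sqrt\nu,\qquad\tau_0=\bar\gamma\theta^2/12 .$$

For large $\kappa$ we can choose $K$ so that $\tau_0/2<\tau\le\tau_0$. This $K$ tends to infinity with $\kappa$. Hence, for a suitable $\kappa_0$, we also have $8\eta_{2K}^2\le\theta^2\tau$.

We start from $x=z=z^0$. One iteration runs a block of level $K$ with input $\big(x,\ \tau(z-x)/N\big)$, takes its output $x^+$, and sets

$$z^+=z+\frac\tau2(x-z)-\frac\tau{2\nu N}S .$$

The method is translation invariant, so we may assume that the minimizer is $0$ and that $\mathcal F=0$.

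The function $\frac1{2\alpha}\|\cdot\|^2-f^\star$ is convex, hence so is $\frac1{2\alpha}\|\cdot\|^2-\varphi^\star$. Thus $\varphi$ is $\alpha$-strongly convex. Let

$$P=\varphi(x)-\tfrac\nu2\|x\|^2+\nu\|z\|^2\ \ge\ \theta\varphi(x)+\nu\|z\|^2 .$$

Then $\nu\|z\|^2\le P$, $\nu\|x\|^2\le2P/\theta$ and $\nu\|x-z\|^2\le5P/\theta$. For $v=Y/N$, strong convexity gives

$$\varphi(x)-\Gamma_x(v)-\theta\langle v,x\rangle\le\varphi((1-\theta)x)\le(1-\theta)\varphi(x)-\tfrac{\theta\nu}2\|x\|^2,$$

that is,

$$\langle v,x\rangle\ge\varphi(x)+\tfrac\nu2\|x\|^2-\Gamma_x(v)/\theta. \tag{19}$$

We bound the three terms of $P^+$, conditionally on $(x,z)$. By (9) and (12),

$$\mathrm E\varphi(x^+)\le\varphi(x)+\mathrm E\Big[\tau\langle v,z-x\rangle-\bar\gamma\,\Gamma_x(v)-(1-4\theta)Q-\frac{\bar\gamma}{24}\|Z\|^2\Big].$$

We have $x^+=x+\tau(z-x)+NZ$ and $\nu N^2\le\tau^2/3$. Convexity of the squared norm and Young's inequality give

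$$-\tfrac\nu2\|x^+\|^2\le-\tfrac\nu2\|x\|^2-\tau\nu\langle x,z-x\rangle+\frac{\bar\gamma}{24}\|Z\|^2+\frac{4\tau^2}{\bar\gamma\theta}P .$$

For the third term, we expand the square and apply $\|c+d\|^2\le(1+\theta)\|c\|^2+(1+1/\theta)\|d\|^2$ to $z^+-z$:

$$\nu\|z^+\|^2\le\nu\|z\|^2+\tau\nu\langle z,x-z\rangle-\frac\tau N\langle S,z\rangle+(1-5\theta)\|S\|^2+\frac{2\tau^2}{\theta^2}P .$$

The bias is controlled by (11):

$$\frac\tau N\,\mathrm E\langle Y-S,z\rangle\le4\eta_{2K}\sqrt{\nu\,\mathrm EQ}\;\|z\|\le\theta\,\mathrm EQ+\frac{4\eta_{2K}^2}\theta P .$$

We add these four inequalities, and use (19) and $\bar\gamma\le\theta$:

$$\mathrm EP^+\le\Big(1-\tau+\frac{6\tau^2}{\bar\gamma\theta}+\frac{4\eta_{2K}^2}\theta\Big)P+\Big(\frac\tau\theta-\bar\gamma\Big)\mathrm E\,\Gamma_x(v)\le\big(1-(1-\theta)\tau\big)P .$$

By (8), initially $P\le2\varphi(z^0)\le2f(z^0)/\theta$, and always $f(x)\le P/\theta$. Hence the point $x$ satisfies (18) after

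$$m=\Big\lceil\frac1{(1-\theta)\tau}\ln\frac2{\theta^2\epsilon}\Big\rceil\le\frac1{(1-\theta)\tau}\ln\frac6{\theta^2\epsilon}$$

iterations. We have $(1-\theta)\tau\ge2(1-7\theta)N/\sqrt\kappa$ and $(1+\theta)/(1-7\theta)\le1+10\theta$. Both bounds now follow from Observation 6. □

**Remark 8** By Markov's inequality, (18) with $\epsilon=\epsilon_1\epsilon_2$ reduces the gap by the factor $\epsilon_1$ with probability at least $1-\epsilon_2$. This is the guarantee needed for column selection in Corollary 11 of Fábián et al. (2019).

### 3.5 On related techniques

Several ingredients of the construction are known.

- Inexact accelerated proximal steps were analysed by Monteiro and Svaiter (2013), and gradients at shifted points by Devolder et al. (2014). The passage through the envelopes in Proposition 4 resembles the recursive regularization of Allen-Zhu (2018).
- The coin in Step 4 is randomized multilevel Monte Carlo (Giles 2008; Rhee and Glynn 2015). Asi et al. (2021) and Carmon et al. (2022) applied that technique to proximal points.
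- Joining two half-length schemes recursively is familiar from Altschuler and Parrilo (2025).
- With exact gradients and $\theta\to0$, our level-0 inequality is the one behind the method of Kim and Fessler (2016). The potential in Theorem 7 is modelled on that of the triple momentum method of Van Scoy et al. (2018).

Our corrections are applied to the aggregate slope of a block, rather than to individual gradients. The corrected slope solves a proximal problem, and its optimality inequality (16) pays for the variance in (17). Level $l$ therefore loses only the factor $1-2\gamma_l$, and the product of these factors is at least $1-\theta$.

## 4 Handling constraints and weaker convexity

We now return to a general set $X$ in (1), and assume that the projection $\Pi_X$ can be computed. Only gradient estimation is counted as effort. The gradient need not vanish at a solution, so we measure errors against the gradient mapping.

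**Assumption 9** Assumption 2 holds with the right-hand side of (3) replaced by $\delta^2\|\mathcal G(z)\|^2$, where

$$\mathcal G(z)=\omega\big(z-\Pi_X(z-\nabla f(z)/\omega)\big).$$

For $X=\mathbb R^n$ this is Assumption 2. Let $d(z)$ denote the distance of $z$ from the solution set of (1).

**Theorem 10** *Let Assumptions 1 and 9 hold, and let $z^0\in X$ and $0<\epsilon\le1/2$. With a constant $C$ depending only on $q$, the following hold.*

*(a) A point $\widehat z\in X$ with $\mathrm Ef(\widehat z)-\mathcal F\le\epsilon\,\omega\,d(z^0)^2$ can be found with expected effort at most $Cw/\sqrt\epsilon$.*

*(b) Suppose that $f-\mathcal F\ge\frac\alpha2d^2$ on $X$, with a known $\alpha\in(0,\omega]$. Put $\kappa=\omega/\alpha$. Then a point $\widehat z\in X$ satisfying (18) can be found with expected effort at most $Cw\sqrt\kappa\ln(1/\epsilon)$.*

*Proof* *The unconstrained case.* Let $\omega=1$ and $\theta=1/100$. Given points $x$ and $\widehat x$, run a block of level $K$ with input $\big(x,\ \bar\gamma(\widehat x-x)/N\big)$. For $v=Y/N$,

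$$\Psi(Y)=\bar\gamma\big(\varphi(x)+\varphi^\star(v)-\langle v,\widehat x\rangle\big)\ge\bar\gamma\big(\varphi(x)-\mathcal F-d(\widehat x)\|v\|\big).$$

By (11), $a_K\mathrm EQ\ge N^2|v|^2/8$. We substitute both bounds in (12), maximize over $\|v\|$, and use $\bar\gamma\le1/16$:

$$\mathrm E\varphi(x^+)-\mathcal F\le(1-\bar\gamma)\big(\varphi(x)-\mathcal F\big)+\frac{\bar\gamma\,d(\widehat x)^2}{8\cdot4^K}. \tag{20}$$

For (b), take $\widehat x=x$ and $\kappa\le4^K<4\kappa$. Since $d(x)^2\le2\kappa(\varphi(x)-\mathcal F)$, each block multiplies the expected gap by at most $1-\frac34\bar\gamma$. The claim follows from (8) and Observation 6.

For (a), keep $\widehat x=z^0$, and run $\lceil2/\bar\gamma\rceil$ blocks for each of $K=1,2,\dots$ in turn. Let $\Delta_K$ be the expected value of $\varphi-\mathcal F$ after stage $K$. By (8) and (20),

$$\Delta_0\le50\,d(z^0)^2,\qquad\Delta_K\le e^{-2}\Delta_{K-1}+\frac{d(z^0)^2}{8\cdot4^K}.$$

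By induction, $\Delta_K\le50\cdot4^{-K}d(z^0)^2$. The expected effort up to stage $K$ is at most $Cw2^K$, which proves (a).

*Reduction of the constrained case.* Scale $f$ so that $\omega=1/4$, and let

$$h(y)=\min_{z\in X}\big\{f(z)+\tfrac12\|z-y\|^2\big\}.$$

This convex function has a 1-Lipschitz gradient, and the same minimum and minimizers as (1). Moreover $h(z^0)\le f(z^0)$. In case (b), the inequality $d(y)^2\le2d(z)^2+2\|z-y\|^2$ gives $h-\mathcal F\ge d^2/(16\kappa)$. It remains to verify Assumption 2 for $h$, and to recover a feasible point.

Fix $y$. Let $\bar z$ be the minimizer defining $h(y)$, and let $g=\nabla h(y)=y-\bar z$. The vector $g-\nabla f(\bar z)$ is normal to $X$ at $\bar z$. Hence $\bar z=\Pi_X(y-\nabla f(\bar z))$ and $\|\mathcal G(\bar z)\|\le\|g\|$. As $\mathcal G$ is $3\omega$-Lipschitz, $\|\mathcal G(z)\|\le\|g\|+\|z-\bar z\|$ for all $z$.

Set $z_0=y$ and $z_{k+1}=\Pi_X(y-G_k)$, where $G_k$ is an estimate at $z_k$ with tolerance $2^{-k-3}$. Then

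$$|z_{k+1}-\bar z|\le\tfrac14|z_k-\bar z|+2^{-k-3}\big(\|g\|+|z_k-\bar z|\big).$$

By induction, $|z_k-\bar z|\le2^{-k}\|g\|$. Thus $y-z_k$ estimates $\nabla h(y)$ with tolerance $2^{-k}$, at an effort of at most $Cw2^{kq}$. This is Assumption 2 for $h$.

Finally, the projection inequality gives

$$\langle G_1,z_2-\bar z\rangle\le\langle y-z_2,z_2-\bar z\rangle\le\langle g,z_2-\bar z\rangle .$$

Also $|\nabla f(z_2)-G_1|\le\frac14|z_2-z_1|+\frac3{32}\|g\|\le\|g\|$. By convexity,

$$\mathrm Ef(z_2)\le f(\bar z)+\mathrm E\langle\nabla f(z_2),z_2-\bar z\rangle\le f(\bar z)+2\|g\|\,|z_2-\bar z|\le h(y).$$

So we apply the unconstrained method to $h$, and return the point $z_2\in X$ computed from its output $y$. □

**Remark 11** Fábián et al. (2019) start from the minimization of $\phi(Tx)$ over a bounded polyhedron. If $\phi$ is smooth and strongly convex, Hoffman's error bound gives the growth condition in (b) for some $\alpha>0$, even if $T$ has a nontrivial kernel; see Necoara et al. (2019). Given such an $\alpha$ and Assumption 9, Theorem 10 applies to that problem directly.

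## 5 Gradient estimation by sampling

Let $X=\mathbb R^n$, and suppose that at any point we can draw independent samples with

$$\mathrm E\,G=g,\qquad\mathrm E\|G-g\|^p\le\sigma^p\|g\|^p, \tag{21}$$

where $g$ is the gradient, and $\sigma$ and $p\in(1,2]$ are known. For $p=2$ this is (2). Put $q=p/(p-1)$.

Lobanov et al. (2026) obtained high-probability bounds in a more general model. Under (21), their bound contains a term of order $(\sigma\sqrt\kappa)^q$, and they left the optimal form of this term open. Robust averaging introduces a bias, which Assumption 2 permits.

**Corollary 12** *Let Assumption 1 and (21) hold, and let $f$ be strongly convex with a known modulus. For $0<\epsilon\le1/2$, the bound (18) is achieved with at most $C(1+\sigma^q)\sqrt\kappa\ln(1/\epsilon)$ samples in expectation.*

*Proof* Independent centered real random variables satisfy $\mathrm E|\sum W_k|^p\le2\sum\mathrm E|W_k|^p$, where the bars denote absolute values (von Bahr and Esseen 1965). The inequality extends to Euclidean norms by taking inner products with an independent standard Gaussian vector. Hence the mean of $\max\{1,\lceil(12\sigma/\delta)^q\rceil\}$ samples has expected error at most $\delta\|g\|/6$.

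We use a median-type selection, as in Hsu and Sabato (2016). Compute three independent means, with error norms $e_1,e_2,e_3$, and return a member of the closest pair. Let $e$ be the median of the three error norms. The closest pair has distance at most $2e$, and one of its members has error at most $e$. So the returned vector has error at most $3e$, and

$$\mathrm E(3e)^2\le9\,\mathrm E(e_1e_2+e_1e_3+e_2e_3)\le\delta^2\|g\|^2 .$$

Thus Assumption 2 holds with $w=3(1+(12\sigma)^q)$, and Theorem 10(b) applies. □

A *linear-span method* keeps its query points and its output in $z^0$ plus the span of the samples already drawn. The method of Corollary 12 is of this kind. The following bound combines a tridiagonal quadratic, as in Nesterov (2004), with random suppression of information, as in Arjevani et al. (2023).

**Observation 13** *Let $\kappa>1$. Suppose that a linear-span method achieves (18) with at most $T$ samples in expectation, in every dimension, for all quadratics with $\alpha I\preceq\nabla^2f\preceq\omega I$ and all samples satisfying (21). Then*

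$$T\ge\tfrac14\max\{1,(\sigma/2)^q\}\,(\sqrt\kappa-1)\ln(1/\epsilon).$$

*Proof* Let $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, $z^0=0$ and

$$f(z)=\frac\omega{2(1+\rho)^2}\Big[(1-\rho^2)(z_1-1)^2+\sum_{k=2}^n(z_k-\rho z_{k-1})^2\Big].$$

Then $\mathcal F=0$. The Hessian is tridiagonal, and its eigenvalues lie in $[\alpha,\omega]$ by Gershgorin's theorem. If $m<n$ and $z_{m+1}=0$, then

$$\rho^m(z_1-1)+\sum_{k=2}^{m+1}\rho^{m+1-k}(z_k-\rho z_{k-1})=-\rho^m,$$

and the Cauchy–Schwarz inequality gives $f(z)\ge\rho^{2m}f(0)$.

Let $1/\pi=\max\{1,(\sigma/2)^q\}$. Let a sample be $g/\pi$ with probability $\pi$, and zero otherwise. Then (21) holds, since for $\pi<1$ the relative $p$th moment of the error is at most $2\pi^{1-p}\le\sigma^p$.

Let $m$ be the number of nonzero samples drawn. By Wald's identity, $\mathrm Em\le\pi T$. Only the first $m$ coordinates of the output can be nonzero. By Jensen's inequality,

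$$\epsilon\ge\mathrm E\rho^{2m}-\rho^{2n}\ge\rho^{2\pi T}-\rho^{2n}.$$

We let $n\to\infty$ and use $\ln(1/\rho)\le2/(\sqrt\kappa-1)$. □

## 6 Conclusion and discussion

Theorem 10 of Fábián et al. (2019) requires unbiased estimates, and gives an effort proportional to $\kappa$. We have shown that independent estimates of adjustable relative accuracy, at any polynomial price, give an effort proportional to $\sqrt\kappa$, whatever their bias. For large $\kappa$, the leading constant in the number of estimates approaches that of the best deterministic exact-gradient method. It is half of the constant given by the factor $1-1/((1+\sigma^2)\sqrt\kappa)$ as $\sigma\to0$.

The constant $\frac12$ concerns the number of estimates in the unconstrained strongly convex case. For the total effort we obtain only the order, and the constant $C_0$ grows as $\theta$ decreases. Unlike steepest descent with line search, the method needs the parameters $\omega$, $\alpha$ and $q$. Our constants are large and have not been optimized, and we have made no computational study.
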